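\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\proj}{proj}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Jdv}{\mathcal{J}^{\mathrm{dv}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{The worst-case complexity of projected gradient descent\\ for IMRT planning with dose--volume constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dose--volume constraints make radiation treatment planning nonconvex.
Maass, Kim, and Aravkin handle them with a relaxation and a projected gradient method, which they prove finds an $\epsilon$-accurate solution in $\mathcal{O}(1/\epsilon)$ iterations.
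We determine the worst-case complexity of this method.
Suppose that there are $J$ constraints, that the $j$th lets $q_j$ voxels exceed its dose level, and that the condition number is $\kappa$.
For fixed $J$ and fixed relative step size below one, the method needs $\mathcal{O}(\Gamma\log(1+R/\Gamma))$ iterations from any starting point, where $\Gamma=\kappa^{J+1}q_1\cdots q_J$ and $R$ is the scaled ratio of the initial objective gap to $\epsilon$.
We prove a matching lower bound in all of $\kappa,q_1,\dots,q_J$, and $R$ when $q_j\ge4\log_2\kappa$.
We also prove that the iterates converge, with an asymptotically linear rate, at the largest step size, where the method becomes block coordinate descent.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Radiotherapy must deliver a high dose to a tumor through tissue that should receive as little as possible.
Many organs keep working as long as only part of their volume is damaged, so prescriptions often limit the fraction of an organ-at-risk (OAR) that may exceed a given dose \cite{langer}.
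A typical prescription contains several of these {\it dose--volume constraints}.
We study how the running time of a local optimization method depends on them.
We first describe the planning problem and what is known about its convergence.

\subsection{Fluence map optimization}

In intensity-modulated radiation therapy (IMRT), each beam is divided into beamlets, and the dose to each voxel is modeled as a linear function of their intensities.
Fluence map optimization chooses the intensities so that the planning target volumes (PTVs) receive their prescribed doses.
A dose--volume constraint bounds the number of positive entries in an affine function of the intensities, so it is a one-sided cardinality constraint.

Maass, Kim, and Aravkin \cite{maass} move these constraints onto auxiliary variables, minimize out the intensities as in \cite{zheng}, and apply projected gradient descent to the resulting value function.
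For step sizes strictly below an explicit threshold, they prove that the iterates converge to a local minimizer and that an $\epsilon$-accurate solution appears within $\mathcal{O}(1/\epsilon)$ iterations \cite[Theorem 2]{maass}.
Their experiments use the threshold itself, where their result covers objective values and subsequences only \cite[Theorem 1]{maass}.

\subsection{Challenge of multiple dose--volume constraints}

The value function is strongly convex, so convergence is linear while the set of voxels allowed to exceed each dose level stays fixed.
The difficulty is to control the changes of these sets.
The same issue arises for iterative hard thresholding, that is, projected gradient descent under a sparsity constraint \cite{beck}, for which Bertsimas et al.\ \cite{bertsimas} give a global $\mathcal{O}(1/\epsilon)$ bound.

The faster rates that we know of fall into three groups.
First, Kurdyka--\L{}ojasiewicz theory \cite{attouch,lipong} and the work of Alcantara and Lee on unions of convex sets \cite{al1,al2} give {\it local} linear rates for step sizes strictly below the threshold.
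They do not bound the time at which the linear rate begins.
Second, global rates hold under a restricted isometry property \cite{bouchot}, or relative to a much sparser comparison vector \cite{jain,axiotis}.
In the same vein, Shen and Li \cite{shen} recover the support of a sufficiently strong $s$-sparse signal in $\mathcal{O}(s\kappa\log\kappa)$ pursuit steps.
These results do not bound the time to stationarity on a general instance.
Third, for an $\ell_0$ {\it penalty}, Lu \cite{lu} obtains a logarithmic bound by counting support changes, each of which lowers the objective by a fixed amount determined by the penalty.

With constraints there is no such fixed amount.
Each constraint has its own threshold, which moves with the iterates and can be arbitrarily small.
Moreover, the thresholds of different organs can have very different sizes, and one exchange of voxels in one organ can restart the search in another.

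\subsection{Contributions}

For the algorithm and assumptions of \cite[Theorem 2]{maass}, we replace $\mathcal{O}(1/\epsilon)$ by a global bound that is logarithmic in $1/\epsilon$.
Its coefficient has one factor $q_j\kappa$ per dose--volume constraint.
It involves no nondegeneracy margin and has no separate dependence on the numbers of voxels and beamlets.
For each fixed number of constraints, we show that the bound is attained up to a constant factor, at both low and high accuracy, provided $q_j\ge4\log_2\kappa$.
Finally, we show that convergence of the iterates extends to the threshold step size, while the uniform complexity bound does not.

Section~\ref{sec:formulation} recalls the model.
Section~\ref{sec:approach} states the convergence and complexity theorems, Section~\ref{sec:results} states the lower bounds, and Section~\ref{sec:conclusion} lists open questions.
The proofs are in the appendices.

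\section{Problem Formulation}
\label{sec:formulation}

Let $x\ge0$ be the vector of beamlet intensities.
Each PTV $i\in\mathcal{I}$ has $n_i$ voxels, a dose matrix $A_i$, and a target dose $d_i$.
Each constraint $j\in\Jdv$ has $n_j$ voxels, a dose matrix $A_j$, and a dose level $d_j^{\mathrm{dv}}$ that at most $q_j\le n_j$ voxels may exceed.
All unmarked norms are Euclidean.
For positive weights $\alpha_i,\alpha_j,\lambda$, let
\[
f(x,w)=\sum_{i\in\mathcal{I}}\frac{\alpha_i}{2n_i}\|A_ix-d_i\|^2+\sum_{j\in\Jdv}\frac{\alpha_j}{2n_j}\|w_j-(A_jx-d_j^{\mathrm{dv}})\|^2+\frac\lambda2\|x\|^2 .
\]
The relaxed planning problem of \cite{maass} is
\begin{equation}
\min_{w\in\Omega}\ g(w):=\min_{x\ge0}f(x,w),\qquad
\Omega=\prod_{j\in\Jdv}\Omega_j,\quad \Omega_j=\{w_j\in\mathbb{R}^{n_j}:\|(w_j)_+\|_0\le q_j\}.
\tag{$\mathcal{P}$}\label{eq:P}
\end{equation}
We call $w_j$ the $j$th {\it block} of $w$.
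Let $\mathcal{J}=\{j\in\Jdv:q_j\ge1\}$ and $J=|\mathcal{J}|\ge1$.
Blocks with $q_j=0$ represent maximum-dose constraints and are not counted in $J$.
Our upper bounds do not use the signs of $A_j$ and $d_j^{\mathrm{dv}}$.
They therefore cover lower dose--volume constraints, as well as several constraints on one organ, as long as each constraint has its own block.

\section{Algorithmic Approach}
\label{sec:approach}

A projection of $z_j$ onto $\Omega_j$ keeps $q_j$ largest entries and replaces every other entry by its minimum with zero.
Algorithm~\ref{algo:pg} is the method of \cite{maass}, written without its stopping test.

\begin{algorithm}[ht]
\caption{Projected gradient descent for \eqref{eq:P}, from \cite{maass}.}\label{algo:pg}
\begin{algorithmic}
\State Input $x^{(0)}$ and $t_j\in(0,n_j/\alpha_j]$. Set $w_j^{(0)}\in\proj_{\Omega_j}(A_jx^{(0)}-d_j^{\mathrm{dv}})$.
\For{$k=0,1,2,\dots$}
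\State $x^{(k+1)}\leftarrow\argmin_{x\ge0}f(x,w^{(k)})$
\State $w_j^{(k+1)}\leftarrow\proj_{\Omega_j}\big\{w_j^{(k)}-\frac{\alpha_jt_j}{n_j}\big[w_j^{(k)}-(A_jx^{(k+1)}-d_j^{\mathrm{dv}})\big]\big\}$ for $j\in\Jdv$
\EndFor
\end{algorithmic}
\end{algorithm}

We measure accuracy as in \cite{maass}.

\begin{definition}[$\epsilon$-accurate Solution]
The iterate $w^{(k)}$ is $\epsilon$-accurate if $\sum_{j}t_j^{-2}\|w_j^{(k+1)}-w_j^{(k)}\|^2\le\epsilon$.
\end{definition}

Let $A$ stack the matrices $A_j$ for $j\in\Jdv$, and let $T$ and $W$ be the diagonal matrices with entries $t_j$ and $\alpha_j/n_j$ on block $j$.
Let $H=\lambda I+\sum_{i\in\mathcal{I}}(\alpha_i/n_i)A_i^\top A_i$.

\begin{definition}[Problem Parameters]
The relative step size is $\theta=\max_jt_j\alpha_j/n_j\in(0,1]$.
The condition number is the spectral norm $\|T^{-1/2}(W^{-1}+AH^{-1}A^\top)T^{-1/2}\|\ge1$, and $\kappa$ denotes any upper bound on it.
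We set
\[
\Delta=g(w^{(0)})-\min_\Omega g,\qquad \Gamma=\kappa\prod_{j\in\mathcal{J}}(q_j\kappa),
\]
and, given $\epsilon>0$, we let $R$ denote any upper bound on $\Delta/(\epsilon\min_jt_j)$.
\end{definition}

Our first result covers the whole range of step sizes.
It includes the choice $t_j=n_j/\alpha_j$, for which Algorithm~\ref{algo:pg} is block coordinate descent.
Proofs for this section are in Appendix~\ref{sec:proofs}.

\begin{theorem}\label{thm:converge}
Let $t_j\in(0,n_j/\alpha_j]$ for all $j$.
If $\theta=1$, suppose that ties in the projection are broken by a fixed ordering of the voxels.
Then $w^{(k)}$ converges to a strict local minimizer $w^*$ of $g$ on $\Omega$, and for all sufficiently large $k$,
\[
\|T^{-1/2}(w^{(k+1)}-w^*)\|\le(1-1/\kappa)\,\|T^{-1/2}(w^{(k)}-w^*)\|.
\]
\end{theorem}

For $\theta<1$, the convergence is due to \cite{maass}, and the local rate is of the kind found in \cite{lipong,al1,al2}.
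The new case is $\theta=1$, where the decrease in $g$ no longer controls the step length.
Theorem~\ref{thm:converge} does not say how large $k$ must be.
Our main upper bound accounts for the entire run.

\begin{theorem}\label{thm:upper}
Let $t_j\in(0,n_j/\alpha_j)$ for all $j$, and let $C_{J,\theta}=17(2^{15}J^2)^J(1-\theta)^{-J-1}$.
For every starting point, every way of breaking ties, and every $\epsilon>0$, the total number of iterates of Algorithm~\ref{algo:pg} that are not $\epsilon$-accurate is at most
\[
3C_{J,\theta}\,\Gamma\ln\left(1+\frac{2R}{(1-\theta)C_{J,\theta}\Gamma}\right)\ \le\ 3C_{J,\theta}\,\Gamma\ln\left(1+\frac R\Gamma\right).
\]
\end{theorem}

The proof shows that, for every $\eta>0$, at most $C_{J,\theta}\Gamma$ steps have scaled length between $\eta$ and $2\eta$.
It divides the run into rounds, separating in each round the blocks with large thresholds from the rest.
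The remaining blocks are handled by induction, and the decrease at the end of the round is charged to the few positive entries of a later iterate.

\section{Worst-Case Results}
\label{sec:results}

The lower bounds below are attained by instances of \eqref{eq:P} with nonnegative dose matrices, positive scalar dose levels, and $x^{(0)}\ge0$.
Every projection in the stated range of iterations is unique, so tie-breaking plays no role.
Proofs are in Appendix~\ref{sec:proofs2}.

\subsection{Any number of OARs}

\begin{theorem}\label{thm:lower}
For every $\theta\in(0,1)$ there is a constant $C_\theta$ with the following property.
Let $J\ge1$, $\kappa\ge C_\theta$, $R\ge C_\theta^J$, $\epsilon>0$, and integers $q_1,\dots,q_J\ge4\log_2\kappa$ be given.
Then there are an instance of \eqref{eq:P} and a starting point with these parameters for which Algorithm~\ref{algo:pg} takes at least
\[
C_\theta^{-J}\,\Gamma\ln\left(1+\frac R\Gamma\right)
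\]
iterations to reach an $\epsilon$-accurate iterate.
\end{theorem}

In the construction, the organs behave like the digits of a counter.
Organ $j$ makes up to about $q_j\kappa$ exchanges of voxels for each exchange in organ $j+1$.
Before every exchange, the algorithm must solve the current convex subproblem to high accuracy.

\subsection{One OAR with the largest step size}

The restriction $\theta<1$ in Theorem~\ref{thm:upper} cannot be dropped.

\begin{theorem}\label{thm:endpoint}
For every $n\ge1$ there are an instance with one block and a starting point such that $q_1=t_1=\theta=1$, $\kappa=2$, and $\Delta\le2$, but none of the first $n$ iterates is $1$-accurate.
\end{theorem}

\subsection{Comparison with the earlier bound}

For fixed $J$ and $\theta<1$, and in the range of Theorem~\ref{thm:lower}, the worst-case number of iterations is
\[
\Theta\big(\Gamma\ln(1+R/\Gamma)\big),\qquad \Gamma=\kappa^{J+1}q_1\cdots q_J .
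\]
The bound in \cite{maass} is $\mathcal{O}(R)$.
It is therefore sharp while $R\le\Gamma$, and beyond that point the true growth is logarithmic.
At high accuracy, each further digit costs $\Theta(q_1\kappa^2)$ iterations in the worst case with one constraint, and $\Theta(q_1q_2\kappa^3)$ with two.
The local rate in Theorem~\ref{thm:converge} would suggest only $\mathcal{O}(\kappa)$.

\section{Conclusions and Future Research}
\label{sec:conclusion}

Projected gradient descent for the relaxed planning problem has a global complexity that is logarithmic in $1/\epsilon$, and each dose--volume constraint multiplies its worst-case coefficient by about $q_j\kappa$.
Three questions remain.
Our upper and lower constants differ by a factor $\exp(\mathcal{O}(J\log J))$ as $J$ grows.
The lower bound does not cover $q_j<4\log_2\kappa$.
Finally, the hard instances are synthetic: they use a chosen starting point and as many beamlets as iterations.
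The runs reported in \cite{maass} are far shorter than our worst-case bound, and it would be useful to identify the properties of clinical dose matrices that explain this.

\appendix

\section{Proofs for Section~\ref{sec:approach}}
\label{sec:proofs}

We first normalize the step sizes.
Divide $w_j$, $A_j$, and $d_j^{\mathrm{dv}}$ by $\sqrt{t_j}$, and multiply $\alpha_j$ by $t_j$.
This preserves $\Omega$, $\theta$, $\kappa$, and all objective values, and it turns the iterates into those of Algorithm~\ref{algo:pg} with $T=I$.
We work in these variables and write $w^k$ for the iterates.

For a differentiable function $\varphi$, let $B_\varphi(w',w)=\varphi(w')-\varphi(w)-\ip{\nabla\varphi(w)}{w'-w}$.
We use the following fact \cite[Theorem 2.1.5]{nesterov}: if $0\le B_\varphi(w',w)\le\frac L2\|w'-w\|^2$ everywhere, then $\nabla\varphi$ is $L$-Lipschitz and $\|\nabla\varphi(w')-\nabla\varphi(w)\|^2\le2LB_\varphi(w',w)$.
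The first lemma makes quantitative some properties of $g$ found in \cite{maass,zheng}.

\begin{lemma}\label{lem:g}
The function $g$ is differentiable, with $\nabla g(w)=W(w-Ax(w)+d^{\mathrm{dv}})$ for $x(w)=\argmin_{x\ge0}f(x,w)$, and
\[
\frac1{2\kappa}\|w'-w\|^2\le B_g(w',w)\le\frac\theta2\|w'-w\|^2.
\]
The space is covered by finitely many closed polyhedra, on each of which $\nabla g$ is affine.
\end{lemma}

\begin{proof}
The quadratic part of $2f$ is $x^\top Hx+(w-Ax)^\top W(w-Ax)$.
Its minimum over all real $x$ is $w^\top(W^{-1}+AH^{-1}A^\top)^{-1}w\ge\|w\|^2/\kappa$.
Thus $f-\|w\|^2/(2\kappa)$ is jointly convex, and $g-\|w\|^2/(2\kappa)$ is convex.
The quadratic $f(x(w),\cdot)$ lies above the convex function $g$ and agrees with it at $w$.
This gives differentiability, the gradient formula, and both inequalities.
For each choice of the beamlets held at zero, stationarity in the others determines $x$ as an affine function of $w$.
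This $x$ is optimal on the closed polyhedron where it and its multipliers are nonnegative, and these polyhedra cover the space.
\end{proof}

As in d.c.\ programming \cite{dca}, we use the convex function $\psi=\frac12\|\cdot\|^2-g$.
By Lemma~\ref{lem:g}, its gradient $\Phi(w)=w-\nabla g(w)$ is monotone and $(1-1/\kappa)$-Lipschitz.

A {\it top set} for $z$ is a set $S=\bigcup_jS_j$, where $S_j$ indexes $q_j$ largest entries of block $j$.
Let $P_S$ be the projection onto the convex set $\{w:w_i\le0\text{ for }i\notin S\}$.
For $k\ge1$ we have $w^k=P_{S^k}z^k$, where $z^k=\Phi(w^{k-1})$ and $S^k$ is a top set for $z^k$.
Write
\[
g_k=g(w^k),\qquad s_k=\|w^k-w^{k-1}\|,\qquad r^k=z^k-w^k,\qquad \tau_j^k=\|r_j^k\|_\infty .
\]
The vector $r^k$ is nonnegative, and $r_i^k>0$ implies $i\notin S^k$ and $w_i^k=0$.
We say that block $j$ {\it switches} at iteration $k\ge2$ if $S_j^k\ne S_j^{k-1}$.
Only blocks in $\mathcal{J}$ can switch.

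\begin{lemma}\label{lem:step}
For all $k\ge1$,
\begin{equation}\label{eq:descent}
g_{k-1}-g_k\ge\max\Big\{\frac{1-\theta}2s_k^2,\ \frac12\|z^{k+1}-z^k\|^2\Big\},\qquad \|\nabla g(w^k)+r^k\|\le s_k .
\end{equation}
If block $j$ switches at iteration $k$, then $\tau_j^k\le s_k$.
\end{lemma}

\begin{proof}
Expanding $\|w^k-z^k\|^2\le\|w^{k-1}-z^k\|^2$ gives $\ip{\nabla g(w^{k-1})}{w^{k-1}-w^k}\ge s_k^2/2$.
Hence $g_{k-1}-g_k\ge s_k^2/2-B_g(w^k,w^{k-1})=B_\psi(w^k,w^{k-1})$, which is at least each term in the maximum.
Next, $\nabla g(w^k)+r^k=z^k-z^{k+1}$ has norm at most $s_k$.
Finally, suppose $i\in S_j^k\setminus S_j^{k-1}$ and $\tau_j^k>0$.
Then $w_i^{k-1}\le0$ and $w_i^k=z_i^k\ge\tau_j^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converge}]
Let $u^k$ be the unique fixed point of the contraction $P_{S^k}\circ\Phi$.
There are only finitely many such points.
We have $\|w^k-u^k\|\le\|z^k-z^{k+1}\|+(1-1/\kappa)\|w^k-u^k\|$, and $z^{k+1}-z^k\to0$ by \eqref{eq:descent}.
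Therefore $w^k-u^k\to0$, then $z^{k+1}-\Phi(u^k)\to0$, and then $\Phi(u^{k+1})-\Phi(u^k)\to0$.
By finiteness, $\Phi(u^k)$ is eventually a constant $z^*$, and $z^k\to z^*$.
For large $k$, it follows that $S^k$ is a top set for $z^*$ and that $u^k=P_{S^k}z^*$.

We claim that $u^k$ is eventually constant.
If $\theta<1$, this follows from $s_k\to0$.
Suppose $\theta=1$, and for $j\in\mathcal{J}$ let $\sigma_j$ be the positive part of the $q_j$th largest entry of $z_j^*$.
Two top sets for $z^*$ differ only among tied entries, so for large $k$,
\[
u^{k+1}-u^k=\sum_{j\in\mathcal{J}}\sigma_j\big(\mathbf{1}_{S_j^{k+1}}-\mathbf{1}_{S_j^k}\big),\qquad \ip{z^*}{u^{k+1}-u^k}=0 .
\]
For large $k$, every polyhedron from Lemma~\ref{lem:g} that contains $w^k$ also contains $u^k$.
Thus $\Phi(u^k+t(w^k-u^k))=z^*+t(z^{k+1}-z^*)$ for $0<t\le1$.
Monotonicity of $\Phi$ between this point and $u^{k+1}$ gives $\ip{z^{k+1}-z^*}{u^k+t(w^k-u^k)-u^{k+1}}\ge0$.
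Letting $t\downarrow0$, we get
\[
0\ge\ip{z^{k+1}}{u^{k+1}-u^k}=\sum_{j\in\mathcal{J}}\sigma_j\Big(\sum_{i\in S_j^{k+1}}z_i^{k+1}-\sum_{i\in S_j^k}z_i^{k+1}\Big).
\]
Every term on the right is nonnegative.
So whenever $\sigma_j>0$, the old set $S_j^k$ is still a top set for $z_j^{k+1}$.
Number the voxels in order of priority.
The tie rule selects the unique top set with the least index sum, so every further change of $S_j^k$ strictly lowers that sum.
Hence $S_j^k$ is eventually constant when $\sigma_j>0$, which proves the claim.

Let $w^*$ be the final value of $u^k$.
For large $k$, the map $P_{S^{k+1}}\circ\Phi$ sends $w^k$ to $w^{k+1}$ and fixes $w^*$, which gives the rate.
Also, $w^*$ is a projection of $z^*$ onto $\Omega$, and $-\nabla g(w^*)=r^*:=z^*-w^*\ge0$.
If $r_j^*\ne0$, then $w_j^*$ has $q_j$ positive entries, so every nearby $w\in\Omega$ is nonpositive on the rest of block $j$.
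For such $w$ we have $\ip{r^*}{w-w^*}\le0$, and so $g(w)\ge g(w^*)+\|w-w^*\|^2/(2\kappa)$.
\end{proof}

We now turn to the complexity bound.
For $\tau\ge0$ and $u\in\Omega_j$, let
\[
\Psi(\tau,u)=\sum_i\Big(\tau u_i-\frac{u_i^2}{8\kappa}\Big)_+\ \le\ 2\kappa q_j\tau^2 .
\]
Only the positive entries of $u$ contribute, and $\Psi$ is nondecreasing in $\tau$.
Bounding an objective gap by a few gradient entries is standard in sparse optimization \cite{jain,axiotis}.
The next lemma keeps track of both the comparison point and the blocks involved.

\begin{lemma}\label{lem:gap}
Let $1\le a\le b$, and suppose that only blocks in $\cA$ switch at iterations in $(a,b]$. Then
\[
g_a-g_b+\frac14\|\nabla g(w^b)-\nabla g(w^a)\|^2\le2\kappa s_a^2+\sum_{j\in\cA}\Psi(\tau_j^a,w_j^b).
\]
\end{lemma}

\begin{proof}
Let $h=w^b-w^a$. By \eqref{eq:descent} and $\ip{r^a}{w^a}=0$,
\[
g_a-g_b+B_g(w^b,w^a)=-\ip{\nabla g(w^a)}{h}\le\ip{r^a}{w^b}+2\kappa s_a^2+\frac{\|h\|^2}{8\kappa}.
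\]
Averaging the two lower bounds on $B_g$ gives $B_g(w^b,w^a)\ge\frac14\|\nabla g(w^b)-\nabla g(w^a)\|^2+\|h\|^2/(4\kappa)$.
Since $w_i^a=0$ wherever $r_i^a>0$,
\[
\ip{r^a}{w^b}-\frac{\|h\|^2}{8\kappa}\le\sum_{i:\,r_i^a>0}\Big(r_i^aw_i^b-\frac{(w_i^b)^2}{8\kappa}\Big).
\]
Block $j$ contributes at most $\Psi(\tau_j^a,w_j^b)$ to this sum.
If it does not switch, then $w_i^b\le0$ in all of its terms, so its contribution is nonpositive.
\end{proof}

From now on let $\theta<1$, and set $\bar\kappa=\kappa/(1-\theta)$, $\Lambda_j=2^{15}J^2q_j\bar\kappa$, and $\Lambda(\cA)=\prod_{j\in\cA}\Lambda_j$.

\begin{lemma}\label{lem:count}
Fix $\eta>0$, and call iteration $k$ marked if $\eta<s_k\le2\eta$.
Let $1\le a_0\le b$, and suppose that only blocks in $\cA\subseteq\mathcal{J}$ switch in $(a_0,b]$.
Then $[a_0,b]$ contains at most $17\bar\kappa\Lambda(\cA)$ marked iterations.
\end{lemma}

\begin{proof}
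By \eqref{eq:descent}, the number of marked iterations in $[a,b]$ is at most
\begin{equation}\label{eq:basic}
1+\frac{2(g_a-g_b)}{(1-\theta)\eta^2}.
\end{equation}
We use induction on $|\cA|$.
If $\cA=\emptyset$, let $a$ be the first marked iteration, if any.
Lemma~\ref{lem:gap} gives $g_a-g_b\le8\kappa\eta^2$, so \eqref{eq:basic} is at most $17\bar\kappa$.

Now let $\cA\ne\emptyset$ and $u=w^b$.
We cover the marked iterations by successive intervals, called rounds.
A round starts at the first marked iteration $a\in[a_0,b]$ that is not yet covered.
Its {\it leader} is a block $j\in\cA$ maximizing $\Psi(\tau_j^a,u_j)$, so that
\begin{equation}\label{eq:leader}
g_a-g_b\le8\kappa\eta^2+J\Psi(\tau_j^a,u_j).
\end{equation}
Start with $\cT=\{j\}$, and let $\sigma$ always denote $\min_{l\in\cT}\tau_l^a$.
While some $l\in\cA\setminus\cT$ has $\Lambda_l(\tau_l^a)^2>\sigma^2$, add it to $\cT$.
Adding $l$ divides $\sigma^2$ by at most $\Lambda_l$, so at the end
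\begin{equation}\label{eq:cluster}
(\tau_j^a)^2\le\sigma^2\frac{\Lambda(\cT)}{\Lambda_j},\qquad (\tau_l^a)^2\le\frac{\sigma^2}{\Lambda_l}\quad\text{for }l\in\cA\setminus\cT .
\end{equation}

\textbf{Case 1.} No block in $\cT$ switches in $(a,b]$.
We make $[a,b]$ the last round.
By induction it has at most $17\bar\kappa\Lambda(\cA\setminus\cT)\le\bar\kappa\Lambda(\cA)$ marked iterations.

\textbf{Case 2.} $\sigma^2\le2^{11}\bar\kappa\eta^2$.
Again we make $[a,b]$ the last round.
By \eqref{eq:cluster}, $J\Psi(\tau_j^a,u_j)\le2J\kappa q_j(\tau_j^a)^2\le\kappa\eta^2\Lambda(\cA)/8$.
By \eqref{eq:basic} and \eqref{eq:leader}, the round has at most $17\bar\kappa+\bar\kappa\Lambda(\cA)/4\le\bar\kappa\Lambda(\cA)$ marked iterations.

\textbf{Case 3.} Neither case holds.
Let $c\in(a,b]$ be the first iteration at which some block $l\in\cT$ switches.
The round is $[a,c-1]$, and we call it {\it complete}.
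By induction it has at most $17\bar\kappa\Lambda(\cA)/\Lambda(\cT)$ marked iterations.
Lemma~\ref{lem:gap} on $[a,c-1]$ and \eqref{eq:cluster} give
\[
\frac14\|\nabla g(w^{c-1})-\nabla g(w^a)\|^2\le8\kappa\eta^2+\sum_{l'\in\cA\setminus\cT}\frac{2\kappa q_{l'}\sigma^2}{\Lambda_{l'}}\le(2^{-8}+2^{-14})\sigma^2 .
\]
So this gradient difference has norm at most $\sigma/4$.
We also have $s_a\le2\eta\le\sigma/4$ and $\|\nabla g(w^c)-\nabla g(w^{c-1})\|\le s_c$.
Lemma~\ref{lem:step} now gives $\|r^c-r^a\|\le2s_c+\sigma/2$ and
\[
\sigma\le\tau_l^a\le\tau_l^c+\|r^c-r^a\|\le3s_c+\sigma/2 .
\]
Thus $s_c\ge\sigma/6$, and the {\it gain} $\delta=g_{c-1}-g_c$ of the round satisfies
\begin{equation}\label{eq:gain}
\delta\ge\frac{(1-\theta)\sigma^2}{72}\ge16\kappa\eta^2 .
\end{equation}
Since $g_a-g_b\ge\delta$, inequality \eqref{eq:leader} implies $g_a-g_b\le2J\Psi(\tau_j^a,u_j)$.

It remains to sum over the complete rounds.
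Fix a leader $j$ and an integer $p$, and consider its complete rounds with $2^{p-1}<\tau_j^a\le2^p$.
Their gains occur at distinct iterations after the start of the earliest one, so they sum to at most $2J\Psi(2^p,u_j)$.
Therefore
\[
\sum_{\text{leader }j}\frac{\delta}{(\tau_j^a)^2}\le8J\sum_{p\in\mathbb{Z}}4^{-p}\Psi(2^p,u_j)\le128Jq_j\kappa .
\]
For the last step, a positive entry $y$ of $u_j$ contributes at most $2^{-p}y$ to the $p$th term, and contributes only if $2^{-p}y<8\kappa$.
Its total contribution is thus at most $16\kappa$, and there are at most $q_j$ such entries.
By \eqref{eq:cluster} and \eqref{eq:gain}, $\delta/(\tau_j^a)^2\ge(1-\theta)\Lambda_j/(72\Lambda(\cT))$.
Hence
\[
\sum_{\text{leader }j}\frac1{\Lambda(\cT)}\le\frac{72\cdot128\,Jq_j\bar\kappa}{\Lambda_j}<\frac1{3J}.
\]
Summing over $j$, the complete rounds contain at most $\frac{17}3\bar\kappa\Lambda(\cA)$ marked iterations.
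A last round from Case 1 or 2 adds at most $\bar\kappa\Lambda(\cA)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eta_0^2=\epsilon\min_jt_j$, using the original step sizes.
If $w^{(k-1)}$ is not $\epsilon$-accurate, then $s_k>\eta_0$.
For $p\ge0$, Lemma~\ref{lem:count} with $\cA=\mathcal{J}$ shows that at most $17\bar\kappa\Lambda(\mathcal{J})=C_{J,\theta}\Gamma$ iterations have $2^p\eta_0<s_k\le2^{p+1}\eta_0$.
By \eqref{eq:descent}, their number is also at most $4^{-p}\cdot2R/(1-\theta)$.
With $y=2R/((1-\theta)C_{J,\theta}\Gamma)$, the total is at most $C_{J,\theta}\Gamma\sum_{p\ge0}\min\{1,4^{-p}y\}$.
For $t\ge0$,
\[
\ln\frac{1+t}{1+t/4}\ge\frac{3t}{4(1+t)}\ge\frac13\min\{1,t\}.
\]
Applying this with $t=4^{-p}y$ and telescoping bounds the sum by $3\ln(1+y)$.
\end{proof}

\section{Proofs for Section~\ref{sec:results}}
\label{sec:proofs2}

We prescribe a trajectory and then build an instance that follows it.
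Condition \eqref{eq:interp} below is a strict form of the interpolation condition of Taylor, Hendrickx, and Glineur \cite[Theorem 4]{taylor}.
We need the interpolating function to be the value function of a planning problem, so we give a direct construction.
Throughout, $e_i$ denotes a standard basis vector.

\begin{lemma}\label{lem:realize}
Let $\theta\in(0,1]$ and $\nu>0$.
Suppose that finitely many triples $(w^k,G^k,\hat g_k)$, with $w^0\in\Omega$, satisfy
\begin{equation}\label{eq:interp}
\hat g_l-\hat g_k-\ip{G^k}{w^l-w^k}>\frac1{2\theta}\|G^l-G^k\|^2+\frac\nu2\Big\|w^l-w^k-\frac{G^l-G^k}\theta\Big\|^2\qquad(k\ne l).
\end{equation}
Then there is an instance of \eqref{eq:P} with nonnegative matrices, positive scalar doses, $t_j=1$, $\alpha_j/n_j=\theta$, and condition number at most $1/\theta+1/\nu$, such that $\nabla g(w^k)=G^k$ for all $k$.
Moreover, some $x^{(0)}\ge0$ gives $w^{(0)}=w^0$.
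\end{lemma}

\begin{proof}
We use one beamlet for each index $k$ and one more, labeled $*$.
Let $y^k=w^k-G^k/\theta$ and $y^*=w^0$.
Choose $d>0$ so large that the matrix $A$ with columns $y^l+d\mathbf{1}$ is nonnegative, and set every $d_j^{\mathrm{dv}}=d$.
Then $x^{(0)}=e_*$ gives $w^{(0)}=w^0$.
Let $c_*=0$ and $c_k=\bar c-\hat g_k+\|G^k\|^2/(2\theta)+\nu\|y^k\|^2/2$.
For large $\bar c$, we have $c\ge0$ and
\begin{equation}\label{eq:c}
c_k-c_l+\ip{y^l-y^k}{\nu y^k-G^k}>0\qquad(k\ne *,\ l\ne k).
\end{equation}
Indeed, for $l\ne*$ the left side equals the difference of the two sides of \eqref{eq:interp}, and for $l=*$ it grows with $\bar c$.

Consider the objective with three PTV terms
\[
f(x,w)=\frac\nu2\|Ax-d\mathbf{1}\|^2+\frac\lambda2\Big(c^\top x-\frac1\lambda\Big)^2+\frac\omega2(b^\top x-1)^2+\frac\theta2\|w-Ax+d\mathbf{1}\|^2+\frac\lambda2\|x\|^2 .
\]
Without the third term, its derivative in $x_l$ at $(e_k,w^k)$ is
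\[
F_{kl}=\ip{y^l+d\mathbf{1}}{\nu y^k-G^k}-c_l+\lambda(c_kc_l+\mathbf{1}_{k=l}).
\]
By \eqref{eq:c}, we can fix $\lambda>0$ so small that $F_{kl}>F_{kk}$ whenever $l\ne k$.
For large $\omega$, let $b_*=1$ and let $b_k$ be the root near $1$ of $\omega b_k(b_k-1)=-F_{kk}$.
The full derivative is then $F_{kl}-F_{kk}b_l/b_k$.
This is zero for $l=k$, and it is positive for $l\ne k$ when $\omega$ is large, since $b\to\mathbf{1}$.
Thus $x(w^k)=e_k$ and $\nabla g(w^k)=\theta(w^k-y^k)=G^k$.
Finally, $H\succeq\nu A^\top A$ implies $AH^{-1}A^\top\preceq I/\nu$.
\end{proof}

We next construct the trajectory for Theorem~\ref{thm:lower}.
Nesting gadgets of increasing scale is a familiar device in lower bounds for local methods (see, e.g., \cite{vattani}), and the schedule within each block uses the dyadic indexing of a Fenwick tree \cite{fenwick}.

\paragraph{Parameters.}
Let $\beta=\theta/8$, and let $D\ge64/\beta$ be a large constant depending only on $\theta$.
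The letter $C$ denotes constants that depend on $\theta$ but not on $D$ or any other parameter.
Choose $\zeta\in(0,1/e]$ and powers of two $P\ge1$ and $M_1,\dots,M_J\ge2$ with
\begin{equation}\label{eq:admissible}
25DP\le\kappa,\qquad M_j\le q_jP/2 .
\end{equation}
Set $M=\prod_jM_j$, $\gamma=1/(DP)$, $\rho=1-\gamma$, $\tau_1=1$, and $\tau_{j+1}^2=DM_j\tau_j^2$ for $j\le J$.
Let $K_j$ be the least integer with $\rho^{K_j}\tau_j\le\zeta$, and let
\[
h_j=\frac{1-(1-\beta)^{K_j+1}}\beta\in(1,1/\beta).
\]
Bernoulli's inequality gives $1-\beta\le\rho^{\beta/\gamma}$. Since $\beta/\gamma\ge2$,
\begin{equation}\label{eq:tail}
(1-\beta)^{K_j}\le(e\tau_j)^{-\beta/\gamma}\le\frac{\gamma}{\beta\tau_j^2},\qquad\text{so}\qquad \tau_j^2(1/\beta-h_j)\le C/D .
\end{equation}

\paragraph{Stages and voxels.}
Write $0\le m<M$ as $m=m_1+m_2M_1+m_3M_1M_2+\cdots$, with digits $0\le m_j<M_j$.
The trajectory has stages $m=1,\dots,M-1$.
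The {\it owner} $j(m)$ of stage $m$ is the position of its lowest nonzero digit, which is the digit that increases from $m-1$ to $m$.
Block $j$ consists of $q_j$ initial voxels, one of which is called its {\it pendulum}, and one voxel labeled $m$ for each stage $m$ that it owns.
Inequalities such as $i>m$ refer only to labeled voxels.
We write $\tau(i)=\tau_j$ for every voxel $i$ of block $j$.

For $1\le j\le J+1$, any run of consecutive stages whose owners are all below $j$ satisfies
\begin{equation}\label{eq:run}
\sum_{m\text{ in the run}}\tau(m)^2\le2\tau_j^2/D .
\end{equation}
This follows by induction on $j$.
A run with owners at most $j$ has fewer than $M_j$ stages owned by $j$, which separate at most $M_j$ lower runs, so its sum is at most $2M_j\tau_j^2=2\tau_{j+1}^2/D$.

\paragraph{Excess vectors.}
For an integer $r\ge1$, define its {\it level} as $L(r)=\gcd(r,P)$. For integers $a\ge1$, let
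\[
\phi_r(a)=\frac4\beta\begin{cases}\min\{a,(4L(r)-a)_+\}&\text{if }L(r)<P,\\ \min\{a,2P\}&\text{if }L(r)=P,\end{cases}
\]
and within block $j$ let $\phi_r(0)=h_j-1$.
A voxel $i\le m$ of block $j$ is {\it current} at $m$ if the digits of $i$ and $m$ above position $j$ agree.
Its {\it age} is then $m_j-i_j$, and its level is $L(i_j)$.
For $0\le m<M$, define the vector $E^m$ as follows.
\begin{itemize}
\item A current voxel $i$ of block $j$ has entry $\tau_j\phi_{i_j}(m_j-i_j)$.
\item The pendulum of block $j$ has entry $\sqrt P\tau_j$ or $2\sqrt P\tau_j$, according as block $j$ owns an even or odd number of the stages $1,\dots,m$.
\item All other entries are zero.
\end{itemize}

Integers of level $L<P$ are $2L$ apart, and the corresponding entries are positive only at ages in $[0,4L)$.
Hence block $j$ of $E^m$ has at most $2\log_2P+(M_j-1)/P+1<q_j$ positive entries, by \eqref{eq:admissible} and $q_j\ge4\log_2\kappa$.
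Let $S^0$ be the set of initial voxels.
To obtain $S^m$ from $S^{m-1}$, add voxel $m$ and remove a voxel $o(m)$ of block $j(m)$ whose entry in $E^{m-1}$ is zero.
The count above shows that such a voxel exists.
Its entry remains zero afterwards, so $E^m$ is supported on $S^m$.
Let $b^m=E^m+\sum_{i\in S^m}\tau(i)e_i$.

\paragraph{The trajectory.}
For stage $m$, let $K=K_{j(m)}$, and let $d^m$ be $E^m-E^{m-1}$ with its entry at voxel $m$ set to zero.
For $0\le n\le K$, define
\begin{align*}
w^{m,n}&=b^{m-1}-\tau(m)e_{o(m)}+\tau(m)\frac{1-(1-\beta)^{n+1}}\beta e_m+\frac{1-\rho^n}{1-\rho^K}d^m,\\
p^{m,n}&=\tau(m)(1-\beta)^{n+1}e_m+\sum_{i>m}\tau(i)e_i,\qquad\qquad v^{m,n}=\frac{\gamma\rho^n}{1-\rho^K}d^m .
\end{align*}
Then $w^{m,K}=b^m$.
Each $w^{m,n}$ has support $S^m$, on which its entries are at least $\tau(i)$, and
\begin{equation}\label{eq:next}
w^{m,n}+p^{m,n}+v^{m,n}=w^{m,n+1}+\sum_{i>m}\tau(i)e_i\qquad(n<K).
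\end{equation}
The trajectory lists the points $w^{m,n}$ with $0\le n<K_{j(m)}$ in lexicographic order.
To each we attach
\begin{equation}\label{eq:data}
G=-p-v,\qquad \hat g=\frac{\|p\|^2}{2\beta}+\frac{\|v\|^2}{2\gamma}.
\end{equation}

\begin{lemma}\label{lem:schedule}
Let $0\le m<m'<M$. Let $j$ be the highest owner among the stages $m+1,\dots,m'$, and suppose that it owns $\ell$ of them.
\begin{enumerate}
\item[(a)] We have $\sum_{m<i\le m'}\tau(i)^2\le C\ell\tau_j^2$ and $\|E^{m'}-E^m\|^2\le CP\ell\tau_j^2$.
In particular, $\|d^{m'}\|^2\le CP\tau(m')^2$ for every stage $m'$.
\item[(b)] Among the voxels $i<m'$ of block $j$ that are current at $m'$, take the $t$ youngest, for any possible $t$.
Their entries in each $w^{m',n}$ sum to at least $th_j\tau_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first bound follows from \eqref{eq:run}.
Blocks above $j$ do not change.
In block $j$, a voxel of level $L$ has entry between $0$ and $8L\tau_j/\beta$.
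Each increase of digit $j$ changes at most three entries of each level, each by at most $4\tau_j/\beta$.
The squared change of an entry is at most its maximum times its total variation.
So the labeled voxels of block $j$ contribute at most $\ell\sum_L96L\tau_j^2/\beta^2\le CP\ell\tau_j^2$, and the pendulum contributes at most $P\tau_j^2$.
For $l<j$, apply the same estimate from the time when digit $l$ was zero.
It shows that block $l$ of any excess vector has squared norm at most $CPM_l\tau_l^2=CP\tau_{l+1}^2/D$.
These bounds grow geometrically and sum to at most $CP\tau_j^2$.

(b) We first show that
\begin{equation}\label{eq:mass}
\sum_{a=1}^t\phi_{r-a}(a)\ge t/\beta\qquad(1\le t<r).
\end{equation}
If $t<2P$, choose a power of two $L\le P$ with $2L-1\le t<4L-1$.
Some $a\in[L,2L-1]$ has $L\mid r-a$, and its term is $4a/\beta>t/\beta$.
If $t\ge2P$, then at least $\lfloor t/P\rfloor-1\ge t/(3P)$ values $a\in[P,t]$ have $P\mid r-a$, and each contributes at least $4P/\beta$.

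By \eqref{eq:mass}, the voxels of ages $1,\dots,t$ have total excess at least $th_j\tau_j$.
A voxel of age zero has positive excess, so it is not the one removed, and its entry is $h_j\tau_j$.
Thus the required bound holds both for ages $0,\dots,t-1$ and for ages $1,\dots,t$.
If $j(m')<j$, block $j$ is constant during stage $m'$, and the first case applies.
If $j(m')=j$, the first case applies to $w^{m',0}$ and the second to $b^{m'}$.
Outside voxel $m'$, every $w^{m',n}$ is a convex combination of these two vectors.
\end{proof}

\begin{lemma}\label{lem:verify}
If $D$ is large enough, the data \eqref{eq:data} satisfy \eqref{eq:interp} with $\nu=\gamma/24$.
\end{lemma}

\begin{proof}
The vector $u=w+p/\beta+v/\gamma$ has a constant value $u^m$ on stage $m$.
Evaluating it at $n=K_{j(m)}$, and using Lemma~\ref{lem:schedule}(a) and $\rho^{K_j}\tau_j\le1/e$, gives
\begin{equation}\label{eq:u}
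\Big\|u^m-b^m-\frac1\beta\sum_{i>m}\tau(i)e_i\Big\|\le C\sqrt P .
\end{equation}
Take an ordered pair of distinct points of the trajectory.
Let $p,v$ belong to the first, and let $\delta$ denote the value at the second minus the value at the first.
The left side of \eqref{eq:interp} equals
\[
\frac{\|\delta p\|^2}{2\beta}+\frac{\|\delta v\|^2}{2\gamma}+X+Y,\qquad X=\ip{p}{\delta w+\delta p/\beta},\quad Y=\ip{v}{\delta u-\delta p/\beta}.
\]
The right side is at most $\|\delta G\|^2/\theta+\nu\|\delta w\|^2$.
Substituting $\delta G=-\delta p-\delta v$ and $\delta w=\delta u-\delta p/\beta-\delta v/\gamma$ bounds this by $3\|\delta p\|^2/(8\beta)+\|\delta v\|^2/(4\gamma)+\gamma\|\delta u\|^2$.
So it suffices to prove
\begin{equation}\label{eq:goal}
\frac{\|\delta p\|^2}{8\beta}+\frac{\|\delta v\|^2}{4\gamma}+X+Y>\gamma\|\delta u\|^2 .
\end{equation}

\textbf{Case 1.} The points lie in the same stage.
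Then $\delta u=0$ and $\delta p\ne0$.
The $p$ vectors and the $v$ vectors of a stage have disjoint supports, so $X=Y=0$, and \eqref{eq:goal} holds.

\textbf{Case 2.} The points lie in stages $m<m'$, in either order.
Define $j$ and $\ell$ as in Lemma~\ref{lem:schedule}, and let $\bar v$ be the $v$ vector of the point in stage $m'$.
On each of the $\ell$ voxels of block $j$ in $(m,m']$, the two $p$ vectors differ by at least $\beta\tau_j$.
Together with Lemma~\ref{lem:schedule}(a) and \eqref{eq:u}, this gives
\begin{equation}\label{eq:sizes}
\|\delta p\|^2\ge\beta^2\ell\tau_j^2,\qquad \gamma\|\delta u\|^2+\frac{\|\bar v\|^2}\gamma\le C\gamma P\ell\tau_j^2=\frac CD\ell\tau_j^2 .
\end{equation}
Since $\|v\|\le\|\delta v\|+\|\bar v\|$ and $\gamma\le\beta/64$, Young's inequality gives
\begin{equation}\label{eq:Y}
|Y|\le\frac{\|\delta v\|^2+\|\bar v\|^2}{4\gamma}+4\gamma\|\delta u\|^2+\frac{\|\delta p\|^2}{16\beta}.
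\end{equation}

To bound $X$, note that $w_i+p_i/\beta=\tau(i)/\beta$ for every labeled voxel $i$ during all stages up to and including stage $i$.
So $X=0$ if the first point lies in stage $m'$.
Otherwise, with $w'$ the second point,
\[
X=\sum_{m\le i<m'}p_i\big(w_i'-\tau(i)/\beta\big).
\]
We split this sum by block.
\begin{itemize}
\item The voxels in blocks below $j$ form at most $\ell+1$ runs. As $w'\ge0$, they contribute at least $-2(\ell+1)\tau_j^2/(\beta D)$ by \eqref{eq:run}.
\item The voxels in block $j$ are the youngest ones in Lemma~\ref{lem:schedule}(b), and there are at most $\ell+1$ of them. Their weights $p_i$ equal $\tau_j$, except that voxel $m$, if present, has a weight in $[0,\tau_j]$. The sum is affine in that weight, and Lemma~\ref{lem:schedule}(b) applies at both extremes. So they contribute at least $-(\ell+1)\tau_j^2(1/\beta-h_j)$.
\item Only voxel $m$ can lie in a block $l>j$. It then still has age zero, so $w_m'=h_l\tau_l$, and it contributes at least $-\tau_l^2(1/\beta-h_l)$.
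\end{itemize}
By \eqref{eq:tail} and $\tau_j\ge1$, we conclude that $X\ge-C\ell\tau_j^2/D$.
With \eqref{eq:sizes} and \eqref{eq:Y}, the left side of \eqref{eq:goal} minus the right side is at least $(\beta/16-C/D)\ell\tau_j^2$, which is positive for large $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each point $w$ of the trajectory, let $w^+$ be the next one, with $w^+=b^{M-1}$ for the last point.
By \eqref{eq:next}, the vector $r=w-G-w^+$ vanishes on the support of $w^+$ and has entries $r_i\in\{0,\tau(i)\}$.
This remains true at the end of stage $m$, because $w^{m+1,0}$ is obtained from $b^m$ by moving the entry $\tau(m+1)$ from voxel $o(m+1)$ to voxel $m+1$.
Replace each $G$ by $G+\xi r$ for a small $\xi>0$.
The finitely many strict inequalities from Lemma~\ref{lem:verify} persist, and now $w-G=w^++(1-\xi)r$.
Since $w^+$ has exactly $q_j$ positive entries in block $j$, each at least $\tau_j$, it is the unique projection of $w-G$ onto $\Omega$.
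Lemma~\ref{lem:realize} gives an instance on which Algorithm~\ref{algo:pg} follows the trajectory.
Its condition number is at most $1/\theta+24/\gamma\le25DP\le\kappa$.

In a stage owned by $j$, step $n<K_j$ moves the pendulum by at least $\gamma\rho^n\sqrt P\tau_j>\gamma\sqrt P\zeta$.
Thus no point of the trajectory is $\epsilon$-accurate for $\epsilon=\gamma^2P\zeta^2=\zeta^2/(D^2P)$.
Scaling all doses and $x^{(0)}$ by a common factor changes this $\epsilon$ to any prescribed value, without changing $\Delta/\epsilon$ or the condition number.
Since $K_j\ge\ln(1/\zeta)/(2\gamma)$ and $D\ge8$, the number of points is at least
\begin{equation}\label{eq:length}
(M-1)\frac{DP}2\ln\frac1\zeta\ge MP\ln\frac1{\zeta^2}.
\end{equation}

Next we bound $\Delta$.
By convexity, and since $r,w\ge0$ and $\ip{r}{w^+}=0$,
\[
g(w)-g(w^+)\le\ip{G}{w-w^+}\le\|w-w^+\|^2 .
\]
The squared steps of stage $m$ sum to at most $C(\tau(m)^2+\gamma\|d^m\|^2)\le C\tau(m)^2$, plus $C\tau(m+1)^2$ for the exchange at its end, if there is one.
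By \eqref{eq:run} with $j=J+1$, the total over all stages is at most $CD^{J-1}M$.
The last stage is owned by block $1$, so at the last point $\|G\|^2\le C\gamma^2P$ by \eqref{eq:tail}.
As $g$ is $(\gamma/25)$-strongly convex, the gap remaining there is at most $C$.
For large $D$ we obtain $\Delta\le D^JM$, and so
\[
\Delta/\epsilon\le D^{J+2}MP/\zeta^2 .
\]

It remains to choose the parameters.
Let $C_\theta=(200D)^4$ and $R'=R/D^{J+2}$, so that $R'\ge e^22^J$.
Start from $P=1$ and $M_j=2$, and double first $P$ and then the $M_j$ for as long as \eqref{eq:admissible} allows.
The product $Z=MP$ takes every power of two from $2^J$ up to some $Z_{\max}\ge\Gamma/(200D)^{J+1}$.
Choose the largest of these values with $Z\le R'/e^2$, and set $\zeta^2=Z/R'$.
Then $\Delta/\epsilon\le R$, and \eqref{eq:length} is at least $Z\ln(R'/Z)$.

The function $F(Z,R)=Z\ln(1+R/Z)$ is increasing in both arguments, homogeneous of degree one, and at most $R$.
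If $Z=Z_{\max}$, then $Z\ln(R'/Z)\ge\frac12F(Z,R')\ge\frac12(200D)^{-J-2}F(\Gamma,R)$.
Otherwise $Z\ln(R'/Z)\ge2Z>R'/e^2\ge e^{-2}D^{-J-2}F(\Gamma,R)$.
Both bounds are at least $C_\theta^{-J}F(\Gamma,R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:endpoint}]
Use voxels $0,\dots,n$ and a small $\xi>0$.
For $0\le k<n$, let $y^k$ have entry $1$ at $k+1$, entry $1-\xi/2$ at $k$, and entry $1-2n\xi$ elsewhere.
Set $w^k=e_k$, $G^k=e_k-y^k$, and $\hat g_k=-\xi k$.
With $\theta=\nu=1$, the left side of \eqref{eq:interp} minus the right side is
\[
\xi(k-l)+y_l^l-y_k^l-\|y^l-y^k\|^2\ge\xi/2-4n^2(n+1)\xi^2>0 .
\]
Lemma~\ref{lem:realize} gives an instance with condition number at most $2$.
The unique projection of $w^k-G^k=y^k$ is $e_{k+1}$, so each of the first $n$ steps has squared length $2$.
For $w\in\Omega$, strong convexity gives
\[
g(w^0)-g(w)\le\sum_i\Big(G_i^0(w_i^0-w_i)-\frac14(w_i-w_i^0)^2\Big).
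\]
The term $i=0$ is at most $\xi^2/4$.
For $i\ge1$ we have $w_i^0=0$ and $G_i^0\in[-1,0]$, so the term is at most $1$, and it is nonpositive unless $w_i>0$.
Since $w$ has at most one positive entry, $\Delta\le2$.
\end{proof}

\end{document}
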